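\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eqD}{\stackrel{D}{=}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\title{\LARGE \bf
A Proof of the Distance Property for Sliced Distances\\
based on the Area of a Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced distance compares two probability distributions through their
one-dimensional projections. Tzikas et al.\ showed that averaging any distance
between cumulative distribution functions over a random direction of full
support gives a distance between multivariate distributions. Their proof
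quotes the Cram\'er--Wold theorem, which carries the difficulty. We give a
short proof of the whole statement, Cram\'er--Wold included. By completing a
square and using the area of a disk, we show that two random vectors with the
same projections still have the same projections after a coordinate is
squared. Repeated squaring then recovers the probability of every box. We also
derive the asymptotic mean, variance, and distribution of the sample-based
estimator from one decomposition. Finally, we show that the central limit
theorem stated for this estimator needs an additional condition, and we
identify that condition exactly.
\end{abstract}

\section{Introduction}

Distribution steering and ergodic control both minimize a discrepancy between
an achieved distribution and a target. For this to be meaningful, the
discrepancy should vanish only when the target is reached. Tzikas, Jamgochian,
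Ure, Kochenderfer, and Boyd \cite{tzikas} proposed a family of
\textit{sliced} discrepancies for these tasks, built from the cumulative
distribution functions (CDFs) of random linear projections. The theorem on
which the family rests says that its members are distances
\cite[Thm.~1]{tzikas}.

Only one part of that theorem is not immediate: a distribution on $\R^n$ must
be determined by its one-dimensional projections. This is the Cram\'er--Wold
theorem \cite{cw}, which is quoted in \cite{tzikas}. Its established proofs
use Fourier analysis, calculations with Gaussians, or powers of the Laplacian.

\textit{We prove the distance property in full generality without quoting the
Cram\'er--Wold theorem or any substitute for it. The only integral we evaluate
is the area of a disk, whatever the dimension. The argument needs no
transform, smoothing kernel, or approximation theorem.} We also shorten the
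analysis of the estimator in \cite[Thm.~2, Cor.~1, Thm.~3]{tzikas}.
\textit{The last of these results is false if the two sample sizes may grow at
arbitrary rates. We give a counterexample and prove the result in exactly the
regimes where it holds.}

Section~\ref{sec:prior} compares our argument with earlier ones.
Section~\ref{sec:distance} proves the distance property, and
Section~\ref{sec:estimator} treats the estimator.

\section{Prior Work on Projections of Distributions}\label{sec:prior}

Nadjahi et al.\ \cite[Prop.~1]{nadjahi} proved that slicing with uniformly
distributed directions preserves the metric axioms. Like the classical proof
of the Cram\'er--Wold theorem, their argument rests on the uniqueness theorem
for characteristic functions on $\R^n$. The deduction from that theorem takes
one line, and the work lies in the uniqueness theorem itself. It is usually
proved by an inversion formula, by Gaussian smoothing, or by approximation
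with trigonometric polynomials. \textit{Our proof replaces both the deduction
and the uniqueness theorem.}

Walther \cite{walther} gave a proof of the Cram\'er--Wold theorem that uses
Gaussians in place of Fourier transforms. The work closest to ours is the
short proof of Lyons and Zumbrun \cite{lz}. They integrate half-space
probabilities against Crofton's measure to obtain average distances to points.
They then recover the distribution with a power of the Laplacian, using
Green's identity and the fundamental solution, and handle even dimensions by
adding a coordinate. \textit{We also integrate half-space probabilities, but
our integral is inverted by one derivative in one real variable.}

Some of our ingredients have classical precedents. Radon \cite{radon} averaged
line integrals over the tangents to a circle and then solved an Abel equation.
Lemma~\ref{lem:disk} is an analogue for the tangents to a parabola. An extra
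integration variable removes the Abel equation, much as the extra coordinate
in \cite{lz} makes the inversion local. Polynomials appear in moment
arguments, such as Strichartz's proof of the support theorem presented in
\cite[Sec.~3]{bl}, which needs rapid decay. The continuity of projections in
the direction is standard \cite[Sec.~2]{bl}. \textit{The step we have not seen
elsewhere is the repeated squaring of coordinates. It yields the laws of
polynomials, so no moments are needed.}

The estimator of \cite{tzikas} is a nested Monte Carlo estimator. Separating
its outer and inner sampling errors is a standard device, and the bias caused
by the inner sample is well known \cite{gj,rainforth}. \textit{We apply this
device in place of the separate moment computations and the Lindeberg
triangular array of \cite{tzikas}.}

\section{The Distance Property}\label{sec:distance}

Let $X$ and $Y$ be arbitrary random vectors in $\R^n$, with coordinates $X_j$
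and $Y_j$. For $a\in\R^n$, let $F_X^a$ be the CDF of $a^\top X$. We write
$\mathcal{C}$ for the set of univariate CDFs and $x_+:=\max(x,0)$. As in
\cite{tzikas}, a distance takes values in $[0,\infty]$, is symmetric,
satisfies the triangle inequality, and vanishes exactly on equal arguments.

\begin{definition}
(\textbf{Sliced distance} \cite{tzikas}). Given a distance $d$ on
$\mathcal{C}$ and a random unit vector $q\in\R^n$, set
\begin{equation}
\Delta(X,Y):=\E_q\left[d(F_X^q,F_Y^q)\right].
\end{equation}
\end{definition}

Here and below, the values of $d$ being averaged are taken to be measurable,
as they are in \cite{tzikas}.

We first express the law of a quadratic function of two random variables
through the laws of linear ones.

\begin{lemma}\label{lem:disk}
(\textbf{Squares from projections}). For any real random variables $U$ and
$V$, the laws of $2sU+V$, $s\in\R$, determine the law of $W:=U^2+V$.
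\end{lemma}
\begin{proof}
Fix an outcome. For $(s,t)\in\R^2$, put
\begin{equation*}
L_{s,t}:=2sU+V-s^2-t^2=W-(s-U)^2-t^2 .
\end{equation*}
The set $\{(s,t):L_{s,t}>\alpha\}$ is a disk, possibly empty, of area
$\pi(W-\alpha)_+$. For $\alpha<\beta$, the set
$\{(s,t):\alpha<L_{s,t}\le\beta\}$ therefore has area
\begin{equation*}
\pi(W-\alpha)_+-\pi(W-\beta)_+=\pi\int_\alpha^\beta\mathbf{1}(W>w)\,dw .
\end{equation*}
Taking expectations, Tonelli's theorem gives
\begin{equation}\label{eq:disk}
\int_{\R^2}\!\Prob(\alpha<L_{s,t}\le\beta)\,ds\,dt
=\pi\!\int_\alpha^\beta\!\Prob(W>w)\,dw .
\end{equation}
The left side depends only on the laws of the variables $2sU+V$. Dividing by
$\pi(\beta-\alpha)$ and letting $\beta\downarrow\alpha$ yields
$\Prob(W>\alpha)$, by right continuity.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:distance}
(\textbf{Distance property}). If the support of $q$ is the whole unit sphere,
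then $\Delta$ is a distance between probability distributions on $\R^n$.
\end{theorem}
\begin{proof}
Non-negativity, symmetry, the triangle inequality, and vanishing on equal laws
pass from $d$ to $\Delta$ on taking expectations. It remains to show that
$\Delta(X,Y)=0$ forces $X\eqD Y$. Write $X\sim Y$ if $a^\top X\eqD a^\top Y$
for all $a\in\R^n$.

\textit{Step 1: $\Delta(X,Y)=0$ implies $X\sim Y$.} We have $F_X^q=F_Y^q$
almost surely. By full support and scaling, $a^\top X\eqD a^\top Y$ for a
dense set of $a\in\R^n$. If $a^{(k)}\to a$, the projections of $X$ and $Y$
along $a^{(k)}$ converge pointwise, hence in distribution, to those along $a$.
The equality therefore extends to every $a$.

\textit{Step 2: the relation $\sim$ survives squaring a coordinate.} By
symmetry, consider the first coordinate. We must show that
$a_1X_1^2+\sum_{j\ge2}a_jX_j$ has the same law as its counterpart for $Y$. If
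$a_1=0$, this is part of $X\sim Y$. Otherwise, apply Lemma~\ref{lem:disk} with
$U=X_1$ and $V=\sum_{j\ge2}a_jX_j/a_1$, and likewise for $Y$. Each $2sU+V$ is
a linear projection, so its law is the same in both cases.

\textit{Step 3: $X\sim Y$ implies $X\eqD Y$.} Square every coordinate $k$
times and project along $(1,\dots,1)$. By Step~2,
\begin{equation}\label{eq:powers}
\Prob\Big(\sum_{j=1}^n X_j^{2^k}\le n\Big)
=\Prob\Big(\sum_{j=1}^n Y_j^{2^k}\le n\Big),\qquad k\ge1 .
\end{equation}
The sum $\sum_j x_j^{2^k}$ is at most $n$ for $x\in[-1,1]^n$, and it tends to
infinity with $k$ for every other $x$. By bounded convergence, $X$ and $Y$
give the same probability to $[-1,1]^n$. Applying one affine map to both
vectors preserves $\sim$, so the same holds for every box $\prod_j[l_j,u_j]$
with $l_j<u_j$. Letting all $l_j\to-\infty$ shows that the joint CDFs of $X$
and $Y$ coincide.
\end{proof}

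Lemma~\ref{lem:disk} and Steps 2 and 3 form a complete proof of the
Cram\'er--Wold theorem.

\subsection*{Scope of the Assumptions}
\begin{itemize}
\item The support assumption is the one made in \cite{tzikas}, where it
appears inside the proof. It cannot simply be dropped. If $n\ge2$ and $q$ is
always the first basis vector, then $\Delta$ ignores all other coordinates.
\item The distance $d$ need not be bounded or continuous, and it may vary with
the direction. The proof thus covers the Kolmogorov--Smirnov distance, the
1-Wasserstein distance, and $\int c(x\mid q)|f(x)-g(x)|\,dx$ for any positive
weight $c$.
\end{itemize}

\section{The Sample-based Estimator}\label{sec:estimator}

Let $q_i$ and $X^{i,j}$, for $i,j\ge1$, be mutually independent copies of $q$
and $X$. Let $\hat F_i$ be the empirical CDF of
$q_i^\top X^{i,1},\dots,q_i^\top X^{i,N}$. We abbreviate $\Delta(X,Y)$ to
$\Delta$. The support of $q$ is arbitrary in this section.

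\begin{definition}
(\textbf{Estimator and its bias}). The estimator of \cite{tzikas} and its
bias, which does not depend on $H$, are
\begin{equation}
\hat\Delta:=\frac1H\sum_{i=1}^H d(\hat F_i,F_Y^{q_i}),\qquad
b_N:=\E[\hat\Delta]-\Delta .
\end{equation}
\end{definition}

We use three textbook facts \cite{billingsley}.
\begin{itemize}
\item The empirical CDF of an i.i.d.\ real sample converges uniformly to the
true CDF almost surely (Glivenko--Cantelli).
\item If $A_i$ are bounded and i.i.d.\ with variance $\sigma^2$, then
$H^{-1/2}\sum_{i\le H}(A_i-\E A_i)\toD\mathcal{N}(0,\sigma^2)$, where
$\mathcal{N}(0,0)$ is the point mass at zero (central limit theorem).
\item If $Z_k\toD Z$ and $T_k$ tends in probability to a constant $c$, then
$Z_k+T_k\toD Z+c$ (Slutsky).
\end{itemize}

\begin{theorem}\label{thm:estimator}
(\textbf{Asymptotic mean, variance, and distribution}). Assume that $d$ is
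bounded and that $d(\cdot,g)$ is sup-norm continuous for each
$g\in\mathcal{C}$. Put $\sigma^2:=\var_q[d(F_X^q,F_Y^q)]$.
\begin{enumerate}
\item As $N\to\infty$, we have $b_N\to0$ and
$H\var[\hat\Delta]\to\sigma^2$.
\item As $H,N\to\infty$ at arbitrary rates,
\begin{equation}\label{eq:centered}
\sqrt H\,(\hat\Delta-\Delta-b_N)\toD\mathcal{N}(0,\sigma^2).
\end{equation}
\item Along a sequence with $H,N\to\infty$, the limit
\begin{equation}\label{eq:uncentered}
\sqrt H\,(\hat\Delta-\Delta)\toD\mathcal{N}(0,\sigma^2)
\end{equation}
holds if and only if $\sqrt H\,b_N\to0$. It always holds as an iterated limit,
with $N\to\infty$ first.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $A_i:=d(F_X^{q_i},F_Y^{q_i})$ and $R_i:=d(\hat F_i,F_Y^{q_i})-A_i$, so
that $\E R_i=b_N$. Conditionally on $q_1$, the Glivenko--Cantelli theorem and
the continuity of $d$ give $R_1\to0$ almost surely as $N\to\infty$. By bounded
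convergence, $\E R_1^2\to0$, and hence $b_N\to0$. Now write
\begin{equation}
\sqrt H\,(\hat\Delta-\Delta-b_N)=S+T,
\end{equation}
where
\begin{equation*}
S:=\frac1{\sqrt H}\sum_{i=1}^H(A_i-\Delta),\quad
T:=\frac1{\sqrt H}\sum_{i=1}^H(R_i-b_N).
\end{equation*}
Each sum has centered i.i.d.\ terms. Thus $\E S^2=\sigma^2$, while
$\E T^2=\var[R_1]\to0$ uniformly in $H$. The triangle inequality in $L^2$
completes part~1. The central limit theorem for $S$, which does not involve
$N$, and Slutsky's theorem give part~2.

If $\sqrt H\,b_N\to0$, then \eqref{eq:centered} implies
\eqref{eq:uncentered}. Conversely, if both limits hold, tightness bounds
$\sqrt H\,b_N$. Each of its limit points $c$ satisfies
$\mathcal{N}(c,\sigma^2)=\mathcal{N}(0,\sigma^2)$, so $c=0$. Finally, for
fixed $H$ we have $\sqrt H(\hat\Delta-\Delta)\to S$ in $L^2$ as $N\to\infty$,
which gives the iterated limit.
\end{proof}

Part~1 is \cite[Thm.~2 and Cor.~1]{tzikas}. The statement of
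\cite[Thm.~3]{tzikas} is \eqref{eq:uncentered} with no condition on the rates.
The proof given there centers each term at its own mean, so what it
establishes is \eqref{eq:centered}. The first case below shows that the
difference matters.

\subsection*{Specific Cases}
\begin{itemize}
\item \textit{The limit \eqref{eq:uncentered} can fail.} Take $n=2$,
$q=(u,v)$ uniform on the circle, and $d(f,g)=\|f-g\|_\infty$. Let $Y=(0,1)$
and $X=(\xi,0)$, where $\xi=\pm1$ with equal probability. Let $\bar\xi$ be the
mean of the $N$ sampled signs.

If $|v|>|u|$, both points $\pm u$ lie strictly on one side of $v$, so the true
and empirical distances both equal $1$. If $|v|<|u|$, they lie on opposite
sides, and the two distances are $1/2$ and $(1+|\bar\xi|)/2$. Each case has
probability $1/2$, so
\begin{equation*}
\Delta=\tfrac34,\qquad \sigma^2=\tfrac1{16},\qquad
b_N=\tfrac14\,\E|\bar\xi| .
\end{equation*}
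We have $\E\bar\xi^2=1/N$ and $\E\bar\xi^4\le3/N^2$. H\"older's inequality
$\E\bar\xi^2\le(\E|\bar\xi|)^{2/3}(\E\bar\xi^4)^{1/3}$ and the
Cauchy--Schwarz inequality give
\begin{equation*}
\frac1{4\sqrt{3N}}\le b_N\le\frac1{4\sqrt N}.
\end{equation*}
Here \eqref{eq:uncentered} holds if and only if $H/N\to0$. In particular, it
fails for $N=H$, a choice permitted in the proof of \cite[Thm.~3]{tzikas}.

\item \textit{A sufficient rate.} Suppose $d(f,g)\le\|f-g\|_\infty$, as is
true for both bounded distances considered in \cite[Sec.~IV]{tzikas}. The
triangle inequality gives $|R_1|\le\|\hat F_1-F_X^{q_1}\|_\infty$. For any CDF
$F$ and its empirical version $\hat F$ from $N$ independent samples, the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{massart} states that
$\Prob(\|\hat F-F\|_\infty>r)\le2e^{-2Nr^2}$ for $r>0$. Hence
\begin{equation*}
b_N^2\le\E R_1^2\le\int_0^\infty 2e^{-2Ny}\,dy=\frac1N .
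\end{equation*}
So $H/N\to0$ suffices for \eqref{eq:uncentered}. By the previous case, no
weaker condition on the rates suffices for this class of distances.
\end{itemize}

\section{Conclusion}

Equality of projections is preserved by squaring a coordinate, and this fact
follows from the area of a disk. It gives a short, self-contained proof that
the sliced discrepancies of \cite{tzikas} are distances. The associated
estimator is asymptotically normal about its mean at all rates, and about the
true distance exactly when its bias is $o(H^{-1/2})$. A natural next question
is whether \eqref{eq:disk} yields useful bounds on box probabilities when the
sliced distance is small but not zero.

\end{document}
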